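# Iterative regularization with changing auxiliary functionals: exact conditions for strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularized auxiliary problem method for solvable mixed variational inequalities with a monotone Lipschitz operator in a Hilbert space. The auxiliary functional may be nonquadratic and may change at every step, within fixed positive bounds on its curvature. The regularization parameters are nonincreasing and tend to zero, but need not vary slowly. We determine exactly which step sizes, and which orders of increase of the curvature, give strong convergence to the minimal norm solution for all such problems and all admissible perturbations of the operator. For given Lipschitz and convexity constants, we obtain a sufficient condition whose constant is best possible. The convergence theorem applies to elliptic inverse problems when the errors in the data and in the Galerkin approximation at the solution are small relative to the regularization parameter.

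*Keywords:* Inverse problem; Variational inequality; Iterative regularization; Auxiliary problem principle; Bregman distance; Variable metric

## 1. Introduction

Recovering a coefficient of an elliptic equation from an observed state is a recurring task in hydrology, heat conduction and elasticity. The model problem is to determine $a$ in

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

from a measurement $z$ of the solution $u(a)$. The energy misfit

$$J(a)=\frac12\int_\Omega a\,|\nabla(u(a)-z)|^2 \tag{2}$$

is convex (see [13]), so its minimization is a monotone variational inequality.

Khan and Rouhani [14] solve such inequalities by auxiliary problems with step sizes $\alpha_n$ and Tikhonov parameters $\epsilon_n\to0$. Their Theorem 3.1 gives strong convergence when the auxiliary functional is fixed and quadratic, the nonsmooth term is Lipschitz along the iterates, and the steps and operator errors are square summable. It also requires $\sum\alpha_n\epsilon_n=\infty$, $\alpha_n/\epsilon_n\to0$, and a summability condition that makes $\epsilon_n$ vary slowly. They point out that Newton-type methods arise when the auxiliary functional changes, but their theorem does not cover this case.

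Two lines of earlier work bear on this question. The first keeps the geometry fixed. Iterative regularization originates in [2,4], and its coupling with Cohen's auxiliary problem principle [10] appears in [1]. These analyses, and later ones such as [20], follow the path of regularized solutions and need some form of slow variation. For the continuous flow, Cominetti, Peypouquet and Sorin [12] replaced slow variation by finite total variation (see also [3]). Recent papers [7,9,18] give residual rates for particular schedules in a fixed Hilbert norm. The second line changes the geometry but does not regularize. It gives weak convergence under summability conditions on the metrics or Bregman distances (see [6,11,16,19]).

Our aim is to find the exact conditions under which the regularized method converges when the auxiliary functionals are nonquadratic and changing. We assume uniform bounds on their curvature, a monotone Lipschitz operator, and $\epsilon_n\downarrow0$. Let $\eta_n$ bound the increase of curvature at step $n$. We prove that the method converges strongly for all admissible data if and only if the steps are bounded, $\sum\alpha_n\epsilon_n=\infty$, and $\alpha_n^2+\eta_n$ is *negligible* relative to $\alpha_n\epsilon_n$ in the sense of (12) below. The admissible data include operator errors of size $o(\epsilon_n)$, and the proof of necessity uses them. The condition permits nonsummable changes of the functional, and even arbitrary changes during sufficiently rare bursts. The convergence theorem contains [14, Theorem 3.1].

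Section 2 sets up the inverse problem and its Galerkin approximation. Section 3 contains the algorithm, the convergence theorem and its converse. Section 4 shows that the constant in the convergence theorem is optimal, and Section 5 records the limits of the results.

## 2. Problem formulation and regularization

We use the framework of [13,14]. Let $X,Y$ be real Hilbert spaces, $\mathcal K\subset X$ a nonempty closed convex set, and $\ell\ne0$ a bounded linear functional on $Y$. Let $T:X\times Y\times Y\to\mathbb R$ be trilinear and symmetric in its last two arguments, and suppose that for some $c_0,c_1>0$

$$|T(a,u,v)|\le c_1\|a\|\|u\|\|v\|\quad(a\in X),\qquad T(a,u,u)\ge c_0\|u\|^2\quad(a\in\mathcal K). \tag{3}$$

For (1) on a bounded Lipschitz domain in $\mathbb R^d$, one may take $Y=H_0^1(\Omega)$, $X=H^s(\Omega)$ with $s>d/2$, and $\mathcal K=\{a\ge c_0\}$. For $a\in\mathcal K$, let $u(a)\in Y$ solve

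$$T(a,u(a),v)=\ell(v)\quad\text{for all }v\in Y. \tag{4}$$

Given $z\in Y$ and a proper, convex, lower semicontinuous penalty $\psi$ that is finite somewhere on $\mathcal K$, the inverse problem is

$$\min_{a\in\mathcal K}\ \tfrac12T(a,u(a)-z,u(a)-z)+\psi(a). \tag{5}$$

The first term is convex, and by [13,14] its gradient $\mathcal F$ is given by

$$\langle\mathcal F(a),h\rangle=\tfrac12T(h,z,z)-\tfrac12T(h,u(a),u(a)). \tag{6}$$

Regularization adds $\frac{\epsilon_n}2\|a\|^2$ to (5), that is, $\epsilon_na$ to $\mathcal F(a)$.

In computations, $z$ is replaced by data $z_n$, and (4) is solved in closed subspaces $Y_n$. We assume $z_n\to z$ and $\operatorname{dist}(v,Y_n)\to0$ for each $v\in Y$. Let $u_n(a)\in Y_n$ be the Galerkin solution, and define $\mathcal F_n$ by (6) with $z_n,u_n(a)$ in place of $z,u(a)$.

**Lemma 2.1.** *The operators $\mathcal F$ and $\mathcal F_n$ are monotone on $\mathcal K$ and Lipschitz with constant $L=c_1^2\|\ell\|^2/c_0^3$. There is a constant $C$ such that*

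$$\|\mathcal F_n(a)-\mathcal F(a)\|\le C\big(\|z_n-z\|+\|a\|\operatorname{dist}(u(a),Y_n)\big)\quad\text{for all }a\in\mathcal K.$$

**Proof.** Put $u=u_n(a)$ and $v=u_n(b)$. They minimize $\frac12T(a,\cdot,\cdot)-\ell$ and $\frac12T(b,\cdot,\cdot)-\ell$ over $Y_n$, respectively. Adding the two minimality inequalities gives $T(a-b,u,u)\le T(a-b,v,v)$, which is monotonicity.

Next, $\|u\|,\|v\|\le\|\ell\|/c_0$ and $T(a,u-v,u-v)=T(b-a,v,u-v)$. Hence $\|u-v\|\le c_1\|\ell\|c_0^{-2}\|a-b\|$. The Lipschitz bound follows from $T(h,u,u)-T(h,v,v)=T(h,u+v,u-v)$. The same argument applies to $\mathcal F$. The last estimate follows from this identity and Céa's inequality $\|u_n(a)-u(a)\|\le(c_1\|a\|/c_0)\operatorname{dist}(u(a),Y_n)$. $\square$

The rate in Lemma 2.1 depends on the regularity of $u(a)$. For this reason our hypotheses will require a rate at the solution only.

## 3. Iterative regularization

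Let $\mathcal K$ be a closed convex subset of a real Hilbert space $\mathcal H$. Let $\psi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $\mathcal K_\psi=\mathcal K\cap\operatorname{dom}\psi\ne\emptyset$. We redefine $\psi$ to be $+\infty$ outside $\mathcal K$. The problem is to find $x\in\mathcal K_\psi$ such that

$$\langle\mathcal F(x),z-x\rangle\ge\psi(x)-\psi(z)\quad\text{for all }z\in\mathcal K_\psi. \tag{7}$$

For the operator (6), this is equivalent to (5).

Throughout, $\alpha_n>0$, and $\{\epsilon_n\}$ is positive, nonincreasing and tends to zero. We write $\tau_n=\alpha_n\epsilon_n$.

**Algorithm 1.**

(i) Choose $x_0\in\mathcal K_\psi$.

(ii) Given $x_n$, let $x_{n+1}$ solve

$$\min_{x\in\mathcal K}\ \mathcal A_n(x)+\big\langle\alpha_n(\mathcal F_n(x_n)+\epsilon_nx_n)-\mathcal A_n'(x_n),x\big\rangle+\alpha_n\psi(x). \tag{8}$$

For $\mathcal A_n\equiv\mathcal A$, this is the method of [14]. We make the following assumptions.

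**(A1)** The operator $\mathcal F:\mathcal K_\psi\to\mathcal H$ is monotone and $L$-Lipschitz with $L>0$, and the solution set $\mathcal S$ of (7) is nonempty.

For $z\in\mathcal K_\psi$, define the convex lower semicontinuous function

$$G_z(x)=\langle\mathcal F(z),x-z\rangle+\psi(x)-\psi(z).$$

By Minty's lemma, $x\in\mathcal S$ if and only if $G_z(x)\le0$ for all $z\in\mathcal K_\psi$. Thus $\mathcal S$ is closed and convex, and it has an element $x^*$ of minimal norm. We have $G_{x^*}\ge0$, and the affine function $b(x)=\langle x^*,x^*-x\rangle$ is nonpositive on $\mathcal S$.

**(A2)** Each $\mathcal A_n:\mathcal H\to\mathbb R$ is Gateaux differentiable. There are $0<m\le M$ and $\eta_n\ge0$ such that $D_n(z,x)=\mathcal A_n(z)-\mathcal A_n(x)-\langle\mathcal A_n'(x),z-x\rangle$ satisfies, for all $x,z$,

$$\tfrac m2\|z-x\|^2\le D_n(z,x)\le\tfrac M2\|z-x\|^2, \tag{9}$$

$$D_{n+1}(z,x)\le D_n(z,x)+\tfrac{\eta_n}2\|z-x\|^2. \tag{10}$$

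**(A3)** There are monotone $L$-Lipschitz operators $\widetilde{\mathcal F}_n:\mathcal K_\psi\to\mathcal H$ such that $\widetilde{\mathcal F}_n(z)\to\mathcal F(z)$ for each $z\in\mathcal K_\psi$, and

$$\|\mathcal F_n(x)-\widetilde{\mathcal F}_n(x)\|\le\delta_n(1+\|x\|)\quad(x\in\mathcal K_\psi),\qquad\|\widetilde{\mathcal F}_n(x^*)-\mathcal F(x^*)\|\le\delta_n. \tag{11}$$

Here $\delta_n\to0$, and $\delta_n=\delta_n'+\delta_n''$ with nonnegative terms satisfying $\delta_n'/\epsilon_n\to0$ and $\sum\alpha_n\delta_n''<\infty$.

The choice $\widetilde{\mathcal F}_n=\mathcal F$ gives the error model of [14]. That bound is stated there on the solution set but is applied at the iterates, so we read it as holding on $\mathcal K$. The choice $\widetilde{\mathcal F}_n=\mathcal F_n$ covers Lemma 2.1.

Suppose that $\sum\alpha_n=\infty$. Put $n_0=0$, and let $n_{j+1}$ be the least $n>n_j$ with $\alpha_{n_j}+\dots+\alpha_{n-1}\ge1$. The sets $I_j=\{n_j,\dots,n_{j+1}-1\}$ are called *blocks*. For any sequence $\{\sigma_n\}$, we write $\hat\sigma_j=\sum_{n\in I_j}\sigma_n$. A nonnegative sequence $\{\sigma_n\}$ is *negligible* if

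$$\sup_{k\le l}\ \sum_{j=k}^l\big(\min\{1,\hat\sigma_j\}-\kappa\hat\tau_j\big)<\infty\quad\text{for every }\kappa>0. \tag{12}$$

Summable sequences and sequences that are $o(\tau_n)$ are negligible, and so are sums and positive multiples of negligible sequences. Any nonnegative sequence supported on blocks $I_{j_1},I_{j_2},\dots$ with $\sum_{j_p<j<j_{p+1}}\hat\tau_j\to\infty$ is also negligible. Since (9) implies (10) with $\eta_n=M-m$, the next theorem allows arbitrary changes of $\mathcal A_n$, subject to (9), at every step of such blocks.

The proof does not use the regularized solutions. It controls $b(x_n)$ on average, by combining Bruck's ergodic argument [5] with the idea, used for Halpern's iteration in [17], of taking means of this linear term.

**Theorem 3.1.** *Let (A1)–(A3) hold, and assume that*

$$\sup_n\alpha_n<\infty,\qquad\sum_n\alpha_n\epsilon_n=\infty. \tag{13}$$

*Assume also that, for some $\theta\in[0,1)$ and some negligible sequence $\{\sigma_n\}$,*

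$$\frac{L^2\alpha_n^2}m+\eta_n\le2\theta\,\alpha_n\epsilon_n+\sigma_n\quad\text{for all }n. \tag{14}$$

*Then:*

(a) *Each problem (8) has a unique solution.*

(b) *The sequence $\{x_n\}$ is bounded.*

(c) *If $|\psi(x_{n+1})-\psi(x_n)|\le\ell_0\|x_{n+1}-x_n\|$ for some $\ell_0$ and all $n$, then $\|x_{n+1}-x_n\|=O(\alpha_n)$.*

(d) *The sequence $\{x_n\}$ converges strongly to $x^*$, whether or not the hypothesis of (c) holds.*

In [14] one has $\eta_n=0$ and $\sum(\alpha_n^2+\delta_n^2)<\infty$. Then $\sum\alpha_n\delta_n<\infty$, and (14) holds with $\theta=0$. So Theorem 3.1 contains [14, Theorem 3.1], and uses only the first two of the four parameter conditions imposed there.

**Proof.** The letter $C$ denotes constants independent of the iteration and block indices. Put

$$\Delta_n=x_{n+1}-x_n,\qquad w_n=x_n-x^*,\qquad g_n=G_{x^*}(x_n)\ge0,$$

$$V_n(z)=D_n(z,x_n),\qquad V_n=V_n(x^*),\qquad d_n=\alpha_n\delta_n,\qquad\rho_n=\tau_n+d_n.$$

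By (13), $1\le\hat\alpha_j\le C$. Hence $\hat\tau_j\to0$ and $\hat\rho_j\to0$.

(a) The objective in (8) is proper, lower semicontinuous and strongly convex. Its unique minimizer is characterized by

$$\big\langle\mathcal A_n'(x_{n+1})-\mathcal A_n'(x_n)+\alpha_n(\mathcal F_n(x_n)+\epsilon_nx_n),z-x_{n+1}\big\rangle\ge\alpha_n\big(\psi(x_{n+1})-\psi(z)\big) \tag{15}$$

for all $z\in\mathcal K_\psi$. The three-point identity [8] reads

$$\langle\mathcal A_n'(x_{n+1})-\mathcal A_n'(x_n),z-x_{n+1}\rangle=D_n(z,x_n)-D_n(z,x_{n+1})-D_n(x_{n+1},x_n).$$

Together with (9) and (15), it gives

$$D_n(z,x_{n+1})+\tfrac m2\|\Delta_n\|^2+\alpha_nG_z(x_{n+1})\le V_n(z)+\alpha_n\langle\mathcal F_n(x_n)+\epsilon_nx_n-\mathcal F(z),z-x_{n+1}\rangle. \tag{16}$$

(b) *Step 1: growth within one block.* Let $q_n=\|\mathcal F_n(x_n)+\epsilon_nx_n-\mathcal F(x^*)\|$. By (A3), $q_n\le C(\|w_n\|+\epsilon_n+\delta_n)$, so

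$$\alpha_nq_n^2\le C\alpha_n\|w_n\|^2+C\rho_n.$$

Taking $z=x_n$ in (15) gives $m\|\Delta_n\|^2/\alpha_n+g_{n+1}\le g_n+q_n\|\Delta_n\|$. Young's inequality then yields

$$g_{n+1}+\frac{m\|\Delta_n\|^2}{2\alpha_n}\le g_n+\frac{\alpha_nq_n^2}{2m}.$$

Also $\|w_{n+1}\|^2\le(1+\alpha_n)(\|w_n\|^2+\|\Delta_n\|^2/\alpha_n)$. Therefore $N_n=g_n+\frac m2\|w_n\|^2$ satisfies

$$N_{n+1}\le(1+C\alpha_n)N_n+C\rho_n. \tag{17}$$

This estimate does not involve $\eta_n$.

Next take $z=x^*$ in (16). The last term is at most

$$\alpha_nq_n(\|w_n\|+\|\Delta_n\|)\le\tfrac m2\|\Delta_n\|^2+C\alpha_n(q_n^2+\|w_n\|^2).$$

Since $D_{n+1}\le(1+\eta_n/m)D_n$ by (9) and (10), we obtain

$$V_{n+1}+\alpha_ng_{n+1}\le(1+\eta_n/m)\big[(1+C\alpha_n)V_n+C\rho_n\big]. \tag{18}$$

Define $E_j=V_{n_j}$ if $\hat\sigma_j\le1$, and $E_j=V_{n_j}+g_{n_j}$ otherwise. We claim that, for every $j$,

$$\max_{n_j\le n\le n_{j+1}}V_n+g_{n_{j+1}}\le C(E_j+\hat\rho_j). \tag{19}$$

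If $\hat\sigma_j>1$, this follows by iterating (17), because $N_{n_j}\le E_j$ and $V_n\le(M/m)N_n$.

If $\hat\sigma_j\le1$, then $\hat\eta_j\le C$ by (14). Iterating (18) bounds the maximum in (19). Summing (18) then gives $\sum_{n\in I_j}\alpha_ng_{n+1}\le C(E_j+\hat\rho_j)$. As $\hat\alpha_j\ge1$, some $n\in I_j$ satisfies $N_{n+1}\le C(E_j+\hat\rho_j)$. Iterating (17) from this index to the end of the block proves (19).

*Step 2: a precise one-step estimate.* The operator $\widetilde{\mathcal F}_n+\epsilon_nI$ is $\epsilon_n$-strongly monotone and $(L+\epsilon_n)$-Lipschitz. Put

$$L_n=L+\epsilon_n+\delta_n,\qquad e_n(z)=\|\widetilde{\mathcal F}_n(z)-\mathcal F(z)\|,\qquad t=\|z-x_{n+1}\|.$$

Comparing the values of this operator at $x_n$, $x_{n+1}$ and $z$, and using (11), we bound the inner product in (16) by

$$L_n\|\Delta_n\|t-\epsilon_nt^2+\epsilon_n\langle z,z-x_{n+1}\rangle+\big[\delta_n(1+\|x_{n+1}\|)+e_n(z)\big]t.$$

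We have $\alpha_nL_n\|\Delta_n\|t\le\frac m2\|\Delta_n\|^2+L_n^2\alpha_n^2t^2/(2m)$. Set $\gamma=(1-\theta)/2$. Since $L_n\to L$, condition (14) gives

$$\tfrac12\big(L_n^2\alpha_n^2/m+\eta_n\big)\le(1-\gamma)\tau_n+\sigma_n$$

for all $n\ge n_{j_0}$, where $j_0$ is independent of $z$. For these $n$, (10) and (16) imply

$$\begin{aligned}V_{n+1}(z)+\alpha_nG_z(x_{n+1})\le{}&V_n(z)+(\sigma_n-\gamma\tau_n)\|z-x_{n+1}\|^2+\tau_n\langle z,z-x_{n+1}\rangle\\&+\alpha_n\big[\delta_n(1+\|x_{n+1}\|)+e_n(z)\big]\|z-x_{n+1}\|.\end{aligned} \tag{20}$$

For $z=x^*$, the last term is at most $Cd_n(1+\|w_{n+1}\|^2)$.

*Step 3: a recursion over blocks.* Let $j\ge j_0$, and put

$$s_j=\min\{1,\hat\sigma_j\}+\min\{1,\hat\sigma_{j+1}\}.$$

Call $j$ *good* if $\hat\sigma_j\le1$ and $\hat\sigma_{j+1}\le1$, and *bad* otherwise.

For good $j$, we have $E_j=V_{n_j}$ and $E_{j+1}=V_{n_{j+1}}$. Sum (20) with $z=x^*$ over $I_j$, and use (19):

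$$E_{j+1}\le E_j+Cs_j(E_j+\hat\rho_j)+\sum_{n\in I_j}\tau_n\big(b(x_{n+1})-\gamma\|w_{n+1}\|^2\big)+C\hat d_j(1+E_j).$$

Summing only over the indices of $I_j$ that follow a given $n\in I_j$, we get instead

$$E_{j+1}\le\tfrac M2\|w_{n+1}\|^2+C(s_j+\hat\rho_j)(1+E_j).$$

Multiply the last inequality by $c\tau_n$, where $c=\gamma/M$, sum over $n\in I_j$, and add the result to the preceding inequality. This gives

$$(1+c\hat\tau_j)E_{j+1}\le(1+\nu_j)E_j+f_j+r_j, \tag{21}$$

where, with $C\ge1$,

$$f_j=\sum_{n\in I_j}\tau_n\Big(b(x_{n+1})-\frac\gamma2\|w_{n+1}\|^2\Big),\qquad r_j=C\big(\hat\rho_j(s_j+\hat\tau_j)+\hat d_j\big),\qquad\nu_j=Cs_j+r_j.$$

For bad $j$, we have $s_j\ge1$, and (19) gives $E_{j+1}\le C(E_j+\hat\rho_j)$. After enlarging $C$, (21) therefore holds for bad $j$ with $f_j=0$.

By (A3), $r_j$ is the sum of a term that is $o(s_j+\hat\tau_j)$ and a summable term. By (12), the bounded sequence $\{\nu_j\}$ thus satisfies the hypothesis of Lemma A.1 (see the Appendix) with $T_j=\hat\tau_j$. Let $\pi_{j,p}$ be the weights of that lemma. Iterating (21) and applying parts (i) and (iii) of the lemma, we find

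$$E_p\le o(1)+\sum_{j=j_0}^{p-1}\pi_{j,p}f_j\qquad(p\to\infty). \tag{22}$$

Since $f_j\le\|x^*\|^2\hat\tau_j/(2\gamma)$, part (ii) shows that $\{E_p\}$ is bounded. By (19), so is $\{x_n\}$.

(c) Taking $z=x_n$ in (15) gives $m\|\Delta_n\|\le\alpha_n(\|\mathcal F_n(x_n)+\epsilon_nx_n\|+\ell_0)$. The expression in parentheses is bounded by (b) and (A3).

(d) With $\sum'$ denoting summation over good $j\in[j_0,p-1]$, define

$$W_p={\sum}'\pi_{j,p}\hat\tau_j,\qquad y_p=\frac1{W_p}{\sum}'\pi_{j,p}\sum_{n\in I_j}\tau_nx_{n+1}.$$

If $W_p=0$, put $y_p=x^*$. Both sequences are bounded. Since $b$ is affine, (22) yields $E_p\le o(1)+W_pb(y_p)$.

Fix $z\in\mathcal K_\psi$ and put $Z_n=\epsilon_nV_n(z)$. Then $Z_n\ge0$ and $Z_n\to0$. Multiply (20) by $\epsilon_n$, and use (b) and $\epsilon_{n+1}\le\epsilon_n$. With a constant $C_z$ depending on $z$, we obtain

$$\tau_nG_z(x_{n+1})\le Z_n-Z_{n+1}+C_z\big[\epsilon_n\sigma_n+\tau_n(\epsilon_n+\delta_n+e_n(z))\big].$$

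Hence, for good $j$,

$$\sum_{n\in I_j}\tau_nG_z(x_{n+1})\le Z_{n_j}-Z_{n_{j+1}}+o(s_j+\hat\tau_j).$$

For bad $j$, the same inequality holds with $0$ on the left, because $Z_{n_{j+1}}\to0$ and $s_j\ge1$. Multiply by $\pi_{j,p}$ and sum over $j$. Convexity of $G_z$ and Lemma A.1(iii) give

$$W_pG_z(y_p)\le\sum_{j=j_0}^{p-1}\pi_{j,p}(Z_{n_j}-Z_{n_{j+1}})+o(1).$$

The weights satisfy $\pi_{j+1,p}-\pi_{j,p}\le c\hat\tau_j\pi_{j,p}$. Summation by parts therefore bounds the last sum by

$$\pi_{j_0,p}Z_{n_{j_0}}+c\sum_{j=j_0}^{p-2}\pi_{j,p}\hat\tau_jZ_{n_{j+1}},$$

which tends to zero by Lemma A.1. Thus

$$\limsup_{p\to\infty}W_pG_z(y_p)\le0\quad\text{for every }z\in\mathcal K_\psi. \tag{23}$$

Suppose that $\limsup W_pb(y_p)>0$. Along a subsequence, both $W_p$ and $b(y_p)$ are bounded below by a positive constant, and $y_p$ converges weakly to some $y$. Then $b(y)>0$. However, (23) and weak lower semicontinuity give $G_z(y)\le0$ for all $z\in\mathcal K_\psi$. So $y\in\mathcal S$ and $b(y)\le0$, a contradiction.

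It follows that $E_p\to0$. By (19) and (9), $\|x_n-x^*\|\to0$. $\square$

We now turn to the converse. Its proof uses parametric resonance, together with Perron's idea [15] that small persistent perturbations expose any failure of uniform stability.

**Theorem 3.2.** *Let $\alpha_n>0$ and $\eta_n\ge0$ be given, and let $\{\epsilon_n\}$ be positive, nonincreasing and convergent to zero. The following are equivalent.*

(i) *Algorithm 1 converges strongly to $x^*$ from every starting point, for all data satisfying (A1)–(A3) with $\eta_n$ in (10) replaced by any constant multiple of $\eta_n$.*

(ii) *Condition (13) holds, and $\{\alpha_n^2+\eta_n\}$ is negligible.*

*If (ii) fails, there is a counterexample to (i) in which $\mathcal H=\mathcal K=\mathbb R^2$, $\psi=0$, $\mathcal F$ is linear, each $\mathcal A_n$ is quadratic, and $\mathcal F_n-\mathcal F$ is a constant vector of norm $o(\epsilon_n)$.*

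**Proof.** Theorem 3.1 with $\theta=0$ shows that (ii) implies (i). Assume that (ii) fails.

If $\sum\tau_n<\infty$, take $\mathcal F_n=\mathcal F=0$ and $\mathcal A_n=\frac\lambda2\|\cdot\|^2$ with $\lambda>\sup\tau_n$. For $x_0\ne0$, the iterates $x_n=x_0\prod_{k<n}(1-\tau_k/\lambda)$ do not tend to $x^*=0$. We may therefore assume $\sum\tau_n=\infty$.

Identify $\mathbb R^2$ with $\mathbb C$. For parameters $\lambda,\omega>0$, take

$$\mathcal F(x)=i\lambda\omega x,\qquad\mathcal A_n(x)=\tfrac\lambda2\langle B_nx,x\rangle,\qquad\mathcal F_n(x)=\mathcal F(x)-\chi_n\epsilon_nx_n.$$

Here $\chi_n\in\{0,1\}$, and the real diagonal matrices $B_n$ will satisfy

$$I\preceq B_n\preceq2I,\qquad B_{n+1}\preceq B_n+\eta_nI.$$

Both are chosen recursively along the trajectory. Then $\mathcal S=\{0\}$, and (A2) holds with $\lambda\eta_n$ in (10). Moreover, (A3) holds with $\widetilde{\mathcal F}_n=\mathcal F$ provided that $\chi_n|x_n|\to0$. The algorithm becomes

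$$x_{n+1}=x_n-\alpha_nB_n^{-1}\big(i\omega+(1-\chi_n)\epsilon_n/\lambda\big)x_n. \tag{24}$$

*Step 1: reduction to amplification on intervals.* It suffices to find $k_1<l_1\le k_2<l_2\le\cdots$, with $\epsilon_{k_1}\le\lambda\omega/4$, that have the following property. For any $x_{k_p}\ne0$, the matrices on $[k_p,l_p]$ can be chosen as above, with $B_{k_p}=B_{l_p}=I$, so that (24) with $\chi_n=0$ gives

$$|x_{l_p}|\ge p\,|x_{k_p}|. \tag{25}$$

Indeed, put $B_n=I$ outside these intervals. Start at $x_0=1$, and let $\chi_n=1$ for $n<k_1$. For $l_{p-1}\le n<k_p$, let $\chi_n=1$ exactly when $|x_n|\le2/\sqrt p$. Then $\chi_n|x_n|\to0$.

Outside the intervals, a step with $\chi_n=1$ does not decrease the modulus. A step with $\chi_n=0$ multiplies it by at least $\omega(\omega^2+\epsilon_n^2/\lambda^2)^{-1/2}\ge1/2$. By induction, $|x_{k_p}|\ge1/\sqrt p$ and $|x_{l_p}|\ge\sqrt p$. So the iterates are unbounded.

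If $\{\alpha_n\}$ is unbounded, (25) is immediate. Take $\lambda=\omega=1$, $B_n=I$ and $l_p=k_p+1$, with $k_p$ large and $\alpha_{k_p}\ge p$.

*Step 2: choice of the matrices.* It remains to treat the case where $\bar\alpha=\sup\alpha_n<\infty$ and $\sigma_n=\alpha_n^2+\eta_n$ violates (12) for some $\kappa>0$. Put

$$\omega=\frac1{100\bar\alpha},\qquad P=\Big\lceil\frac{5\pi}\omega\Big\rceil,\qquad\mu=\frac1{P+1},\qquad c_2=\min\Big\{\frac{\omega^2}8,\frac\mu5\Big\},\qquad\lambda=\frac4{c_2\kappa}.$$

For $n\in I_j$, let $\zeta_n=\mu\eta_n/\max\{1,\hat\eta_j\}$. Then $\zeta_n\le\eta_n$ and $\hat\zeta_j=\mu\min\{1,\hat\eta_j\}$.

Consider an interval made of blocks $I_k,\dots,I_l$ on which $\epsilon_n\le\lambda\omega/4$, and put $\chi_n=0$ there. Write $B_n=\operatorname{diag}(1+\beta^1,1+\beta^2)$, starting from $\beta^1=\beta^2=0$. After computing $x=x_{n+1}$, form $B_{n+1}$ in two operations:

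1. Reset $\beta^r$ to zero if the $r$th coordinate of $x$ has modulus at most $|x|/10$.
2. Add $\zeta_n$ to both $\beta^1$ and $\beta^2$.

Clearly $I\preceq B_{n+1}\preceq B_n+\eta_nI$. We check by induction that $B_n\preceq2I$. As long as this bound holds, (24) gives

$$|\Delta_n|\le2\alpha_n\omega|x_n|\le\frac{|x_n|}{50},\qquad\langle\Delta_n,-ix_n\rangle\ge\alpha_n\Big(\frac\omega2-\frac{\epsilon_n}\lambda\Big)|x_n|^2\ge\frac{\alpha_n\omega}4|x_n|^2.$$

So each step turns the iterate clockwise through an angle between $\alpha_n\omega/5$ and $1/10$. During any $P$ consecutive blocks, the iterate turns through at least $\pi$, and therefore lands within the angle $1/10$ of each coordinate axis. Each $\beta^r$ is thus reset at least once during these blocks. Consequently $\beta^r\le(P+1)\mu=1$, which completes the induction.

*Step 3: amplification.* Let $Q_n=\langle B_nx_n,x_n\rangle$, so that $|x_n|^2\le Q_n\le2|x_n|^2$. By (24),

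$$\begin{aligned}\langle B_nx_{n+1},x_{n+1}\rangle&=Q_n-\frac{2\tau_n}\lambda|x_n|^2+\langle B_n\Delta_n,\Delta_n\rangle\\&\ge Q_n\Big(1-\frac{2\tau_n}\lambda+\frac{\omega^2\alpha_n^2}4\Big)\ge Q_n\exp\Big(\frac{\omega^2\alpha_n^2}8-\frac{4\tau_n}\lambda\Big).\end{aligned}$$

A reset of $\beta^r$ multiplies the quadratic form at $x_{n+1}$ by at least $1-\beta^r/100\ge e^{-\beta^r/50}$. The addition of $\zeta_nI$ multiplies it by at least $1+\zeta_n/2\ge e^{\zeta_n/4}$. The total amount reset is at most $2\sum\zeta_n$. Together, these operations thus contribute a factor of at least $\exp(\sum\zeta_n/5)$.

At the end of the interval, replace the matrix by $I$. This loses at most a factor of $2$. Since $\min\{1,\hat\sigma_j\}\le\sum_{n\in I_j}\alpha_n^2+\min\{1,\hat\eta_j\}$, we conclude that

$$\log\frac{|x_{n_{l+1}}|^2}{|x_{n_k}|^2}\ge c_2\sum_{j=k}^l\big(\min\{1,\hat\sigma_j\}-\kappa\hat\tau_j\big)-\log2.$$

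The sums on the right are unbounded above. Each term is at most $1$, so they remain unbounded when $k$ is required to exceed any given number. Hence successive intervals satisfying (25) exist. $\square$

**Corollary 3.3.** *Let $\{\epsilon_n\}$ be as in Theorem 3.2.*

(a) *Algorithm 1 with a fixed auxiliary functional converges strongly to $x^*$ for all data satisfying (A1)–(A3) if and only if*

$$\sum_n\alpha_n\epsilon_n=\infty\quad\text{and}\quad\sup_{k\le l}\sum_{n=k}^l\alpha_n(\alpha_n-\kappa\epsilon_n)<\infty\ \text{ for every }\kappa>0.$$

(b) *For $\alpha_n=(n+1)^{-a}$, $\epsilon_n=(n+1)^{-e}$ and $\eta_n=(n+1)^{-h}$ with $e>0$, statement (i) of Theorem 3.2 holds if and only if $e<a$, $a+e\le1$ and $a+e<h$.*

**Proof.** (a) Taking $k=l$ shows that the second condition forces $\{\alpha_n\}$ to be bounded. For bounded steps, the block sums of $\alpha_n^2$ and of $\tau_n$ are bounded. The truncation in (12) then changes the sums by at most a constant factor, and partial blocks contribute a bounded amount. So the stated conditions are equivalent to Theorem 3.2(ii) with $\eta_n=0$. In that case the counterexamples above have a fixed auxiliary functional.

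(b) We have $\sum\tau_n=\infty$ exactly when $a+e\le1$. If $e<a$ and $a+e<h$, the steps are bounded and $\alpha_n^2+\eta_n=o(\tau_n)$. Otherwise $\alpha_n^2+\eta_n\ge\tau_n$. Under (13), this violates (12) with $\kappa=1/2$. $\square$

**Corollary 3.4.** *In the setting of Section 2, let (5) be solvable, with minimal norm solution $a^*$. Assume (A2), (13) and (14), with $L$ as in Lemma 2.1, and suppose that*

$$\|z_n-z\|+\operatorname{dist}(u(a^*),Y_n)=o(\epsilon_n).$$

*Then Algorithm 1 with the Galerkin operators $\mathcal F_n$ converges to $a^*$ in $X$.*

**Proof.** By Lemma 2.1, (A1) holds, and (A3) holds with $\widetilde{\mathcal F}_n=\mathcal F_n$ and $\delta_n=\|\mathcal F_n(a^*)-\mathcal F(a^*)\|$. Apply Theorem 3.1. $\square$

## 4. Two explicit examples

We show that $\theta=1$ cannot be allowed in (14), whichever term on the left dominates. In both examples $\mathcal H=\mathcal K=\mathbb C$, $\psi=0$, $x^*=0$, and the operator is exact.

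For the first term, take $\mathcal F(x)=iLx$, $\mathcal A_n=\frac m2|\cdot|^2$, $\epsilon_n=(n+1)^{-1/2}$ and $\alpha_n=2m\epsilon_n/L^2$. Then (13) holds, $\eta_n=0$ and $L^2\alpha_n^2/m=2\tau_n$. But $|x_{n+1}|^2=(1+\tau_n^2/m^2)|x_n|^2$, so there is no convergence to $0$ when $x_0\ne0$.

For the second term, take $\mathcal F(x)=ix$, $\epsilon_n=(n+16)^{-1/4}$ and $\alpha_n=\epsilon_n^2$. Again (13) holds. Define

$$h_n=\arctan\frac{\alpha_n}{2-\tau_n},\qquad\beta_n=\epsilon_n-\frac{\alpha_n(1+\epsilon_n^2)}2\in\Big(0,\frac12\Big).$$

Put $x_0=1$, $v_n=e^{-ih_n}x_n$ and $x_{n+1}=e^{-ih_n}v_n$. The reflection $R_nx=iv_n^2\bar x$ interchanges $v_n$ and $iv_n$. Let

$$B_n=I+\beta_nR_n,\qquad\mathcal A_n(x)=\tfrac12\langle B_nx,x\rangle.$$

Then (9) holds with $m=1/2$ and $M=3/2$. The definitions of $h_n$ and $\beta_n$ give

$$B_n(x_n-x_{n+1})=2\sin h_n\,(i+\beta_n)v_n=\alpha_n(i+\epsilon_n)x_n.$$

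So $\{x_n\}$ is generated by Algorithm 1, and $|x_n|=1$ for all $n$.

On the other hand, $h_n\sim\alpha_n/2$, $\beta_n\sim\epsilon_n$ and $|\beta_{n+1}-\beta_n|=O(n^{-5/4})=o(\tau_n)$. Thus (10) holds with

$$\eta_n=\|B_{n+1}-B_n\|\le|\beta_{n+1}-\beta_n|+2\beta_n(h_n+h_{n+1})=(2+o(1))\tau_n.$$

Since $\alpha_n^2=o(\tau_n)$, condition (14) holds with $\theta=1$ and some $\sigma_n=o(\tau_n)$. Convergence fails although $B_n\to I$. If $B_n$ is replaced by $I+\theta\beta_nR_n$ with any $\theta\in[0,1)$, Theorem 3.1 restores convergence from every starting point.

## 5. Concluding remarks

Under (A1)–(A3) and with nonincreasing regularization, squared step sizes and increases of the auxiliary functional draw on one budget, supplied by $\alpha_n\epsilon_n$. Condition (12) describes exactly how unevenly this budget may be spent if convergence is to hold for all data. The speed at which $\epsilon_n$ decreases plays no further role.

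The necessity statement concerns the whole class of monotone problems with perturbed operators. We do not claim that the conditions are necessary for exact operators, or for gradient operators such as (6). We also give no rate of convergence, whereas [7,9,18] give residual rates for special schedules in a fixed metric.

## Appendix

**Lemma A.1.** *Let $c>0$, and let $\{T_j\}$ and $\{\nu_j\}$ be bounded nonnegative sequences such that*

$$\sum_jT_j=\infty,\qquad\sup_{k\le l}\sum_{j=k}^l(\nu_j-\kappa T_j)<\infty\quad\text{for every }\kappa>0.$$

*For $j<p$, put*

$$\pi_{j,p}=\frac1{1+cT_j}\prod_{i=j+1}^{p-1}\frac{1+\nu_i}{1+cT_i}.$$

*Then:*

(i) *The weights are uniformly bounded, and $\pi_{j,p}\to0$ as $p\to\infty$ for each $j$.*

(ii) *The sums $\sum_{j<p}\pi_{j,p}(T_j+\nu_j)$ are bounded in $p$.*

(iii) *If $|r_j|\le\omega_j(T_j+\nu_j)+\xi_j$, where $\omega_j\to0$ and $\sum|\xi_j|<\infty$, then $\sum_{j<p}\pi_{j,p}|r_j|\to0$.*

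**Proof.** As $\{T_j\}$ is bounded, there is $\kappa>0$ with $\log(1+cT_j)\ge2\kappa T_j$ for all $j$. The hypothesis on $\nu_j$ gives

$$\pi_{j,p}\le C\exp\Big(-\kappa\sum_{i=j}^{p-1}T_i\Big),$$

which proves (i).

For fixed $p$ and an integer $k\ge0$, the indices $j$ with $k\le\sum_{i=j}^{p-1}T_i<k+1$ form an interval. On this interval $\sum T_j\le1+\sup T_j$, and hence $\sum\nu_j\le C$. The sum in (ii) is therefore at most $C\sum_ke^{-\kappa k}$.

For (iii), split the sum at a fixed index $N$. The first part tends to zero by (i). By (i) and (ii), the second is at most $C\sup_{j\ge N}|\omega_j|+C\sum_{j\ge N}|\xi_j|$. Let $N\to\infty$. $\square$
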